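\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thr}
\declaretheorem[name=Corollary,numberwithin=section]{coroll}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\newcommand{\Adv}{\mathbb{A}}
\newcommand{\DE}{D_{\mathbb{E}}}
\newcommand{\DI}{D_{\infty}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{When Does Safe Policy-Model Iteration Stop?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe Policy-Model Iteration (SPMI) learns the policy and the transition model of a Configurable Markov Decision Process by maximizing a lower bound on the performance improvement. In experiments it stops after finitely many steps, and its persistent target choice suppresses oscillations. We ask whether this is always so. If only the policy or only the model is learned, and the initial distribution has full support, the algorithm always stops, whether or not the optimum is unique. If both are learned, it can oscillate forever, under the greedy and under the persistent choice. We then give a target choice with which SPMI reaches an exact optimum in $\widetilde O(H^3/\kappa)$ iterations for every initial distribution, where $H$ is the effective horizon and $\kappa$ is the optimality gap. Up to logarithmic factors, no method certified by the same bound does better in the worst case. With the older supremum-norm penalization, every certified method can need $e^{\Omega(H)}$ updates.
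\end{abstract}

\section{Introduction}
\label{sec:intro}
Safe learning methods for Markov Decision Processes (MDPs) move the current policy toward a \emph{target} policy, with a step size taken from a lower bound on the improvement. The idea goes back to Conservative Policy Iteration \citep{kakade2002} and Safe Policy Iteration (SPI) \citep{pirotta2013}. \citet{metelli2018} carried it over to Configurable MDPs (Conf-MDPs), where the transition model is optimized too. Their algorithm, SPMI, differs from SPI in three ways. It decides at each iteration whether to move the policy or the model. Its penalization averages one dissimilarity over the visited states, as in \citet{achiam2017}. Finally, it uses a \emph{persistent} target choice, which keeps the old target until the greedy one guarantees more. In their Student-Teacher domain, the authors report convergence in finitely many steps and find that persistence removes the oscillations of the greedy choice. Neither observation comes with a proof.

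The closest theorem concerns policies alone: SPI stops in finite time if all states are visited and the optimal policy is unique \citep{metelli2021}. Uniqueness makes the greedy target constant near the optimum. Without it, the target may switch between optimal actions, and each switch makes the safe step small again. Finite termination without uniqueness is known for other updates, such as projected policy gradient \citep{liu2023} and dual-averaged policy iteration \citep{nanda2026}, whose step sizes do not depend on the distance to a target. Conservative updates are also Frank-Wolfe steps \citep{bhandari2021}, and Frank-Wolfe iterates need not converge even for convex objectives \citep{bolte2024}. These results do not tell whether SPMI stops.

In this paper, we answer the question for finite Conf-MDPs with unconstrained policy and model spaces. We first prove that, in any MDP and for any step sizes, the greedy target changes only finitely often. This removes the uniqueness assumption for SPI. We then show that joint learning behaves differently: the policy and the model can keep resetting each other's target, so that SPMI never stops and its iterates do not converge. Persistence does not prevent this. The defect lies in the targets, since a different choice makes the same algorithm stop within a nearly optimal number of iterations. Rates free of distribution mismatch coefficients are known for natural policy gradient \citep{agarwal2021}. Here we obtain one for updates certified by the SPMI bound, and we show that this is impossible for the SPI bound.

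Section~\ref{sec:prelim} fixes the notation and recalls the algorithm. Section~\ref{sec:one} treats the policy and the model separately, and Section~\ref{sec:two} treats them together. Section~\ref{sec:multi} presents the new target choice and the lower bounds.\footnote{Proofs are in Appendix~\ref{apx:proofs}, except for the counterexamples, which are built and analyzed in Appendix~\ref{apx:examples}.}

\section{Preliminaries}
\label{sec:prelim}
We consider a Conf-MDP with finitely many states and actions, rewards $R(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. We write $H=1/(1-\gamma)$. The policy $\pi(\cdot|s)$ is any distribution on the actions allowed in $s$. Each pair $(s,a)$ is either \emph{fixed}, so that $P(\cdot|s,a)$ is prescribed, or \emph{free}, so that $P(\cdot|s,a)$ is any distribution on a set of allowed next states. A model-policy pair has expected return $J$, normalized discounted state distribution $d$, and value functions $V(s)$, $Q(s,a)$ and $U(s,a,s')=R(s,a)+\gamma V(s')$. All of them are computed exactly.

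It is convenient to treat both kinds of decision alike. A \emph{node} $v$ is a state or a free pair, and its \emph{options} $o$ are the allowed actions or next states. The states form the policy \emph{block} and the free pairs form the model block. A model-policy pair is then a family of distributions $\sigma(\cdot|v)$. We write $q(v,o)$ for $Q(s,a)$ or $U(s,a,s')$, and we set $V(v)=\sum_o\sigma(o|v)q(v,o)$ and $d(s,a)=d(s)\pi(a|s)$.

The performance difference identity \citep{kakade2002,metelli2018} reads
\begin{equation}
\label{eq:pdl}
V^{\sigma'}(v)-V^{\sigma}(v)=\sum_u n^{\sigma'}_v(u)\,\big\langle\sigma'(\cdot|u)-\sigma(\cdot|u),\,q^\sigma(u,\cdot)\big\rangle,
\end{equation}
where $n^{\sigma'}_v(u)$ is the expected discounted number of visits to the node $u$ from $v$, so that $\sum_u n^{\sigma'}_v(u)\le 2H$. Since nodes are configured independently, one pair maximizes all values. We denote the maxima by $V^*$, $q^*$ and $J^*$. An option is \emph{optimal} if $q^*(v,o)=V^*(v)$. The \emph{gap} $\kappa$ is the smallest positive value of $V^*(v)-q^*(v,o)$; if there is none, every pair is optimal.

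For a candidate $\sigma'$ and a block, define, with $v$ ranging over the block,
\begin{gather*}
\Adv=\sum_v d(v)\big\langle\sigma'(\cdot|v)-\sigma(\cdot|v),q(v,\cdot)\big\rangle,\\
\DE=\sum_v d(v)\|\sigma'(\cdot|v)-\sigma(\cdot|v)\|_1,\qquad
\DI=\max_v\|\sigma'(\cdot|v)-\sigma(\cdot|v)\|_1 .
\end{gather*}
By \eqref{eq:pdl}, $H\Adv$ is the derivative of $J$ when the block moves toward $\sigma'$. With $\Delta Q=\max Q-\min Q\le H$, the \emph{decoupled bound} of \citet{metelli2018} states that $J^{\sigma'}-J^\sigma\ge B$, where
\begin{equation}
\label{eq:bound}
B=H(\Adv^\pi+\Adv^P)-\frac{\gamma H^2\Delta Q}{2}\Big[\DE^\pi(\DI^\pi+\DI^P)+\DE^P(\DI^\pi+\gamma\DI^P)\Big].
\end{equation}
An update is \emph{certified} if $B\ge0$. Replacing $\DE$ by $\DI$ gives the \emph{supremum bound}, which for policy updates is the bound of SPI.

At each iteration SPMI selects targets $\overline\pi$ and $\overline P$ and moves to $(1-\alpha)\pi+\alpha\overline\pi$ and $(1-\beta)P+\beta\overline P$. The step sizes $(\alpha,\beta)\in[0,1]^2$ maximize $B$, with ties resolved toward longer steps. The \emph{gain} $G$ of a target is the maximum of $B$ when only its block moves. If the target has $\Adv\le0$, the gain is zero. Otherwise the best step is $\min\{1,\alpha^*\}$, and
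\begin{equation}
\label{eq:step}
\alpha^*=\frac{\Adv}{\gamma_b H\Delta Q\,\DE\DI},\qquad
G=\frac{\Adv^2}{2\gamma_b\Delta Q\,\DE\DI}\quad\text{if }\alpha^*\le1,
\end{equation}
where $\gamma_b=\gamma$ for the policy and $\gamma_b=\gamma^2$ for the model. If $\alpha^*>1$, then $G\ge H\Adv/2$.

The \emph{greedy} target picks an option of largest $q$ at every node, breaking ties by a fixed order. The \emph{persistent} choice starts from the greedy target. Afterwards it takes, in each block, whichever of the greedy target and the previous target has the larger gain. The algorithm \emph{stops} when the greedy target has $\Adv=0$ in every block being learned. This is the zero threshold used in the experiments of \citet{metelli2018}.

\section{Learning the Policy or the Model}
\label{sec:one}
The aim of this section is to show that ties cannot prevent termination when one block is learned. The reason is a property of conservative updates that holds for all step sizes.

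\begin{restatable}{thr}{finiteSwitch}
\label{thr:switch}
In a finite discounted MDP, let $\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\overline\pi_t$, where $\overline\pi_t$ is the greedy target of $\pi_t$ and the $\alpha_t\in[0,1]$ are arbitrary. Then $\overline\pi_t$ is eventually constant. In particular, $\pi_t$ converges.
\end{restatable}

All actions that are eventually abandoned lose probability by one common factor $x_t$. Their effect on the other actions is therefore a rational function of a single variable. We extract its leading term, in the spirit of \citet{blackwell1962}, and use it as the reward of a new MDP. If that reward were not zero, the iteration would abandon one more action.

\begin{restatable}{coroll}{oneBlock}
\label{cor:one}
Let $\mu$ have full support and let one block be held fixed. Then SPMI stops after finitely many iterations, and the learned block maximizes $J$ given the fixed one. This holds for the greedy and the persistent choice, and for the decoupled and the supremum bound.
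\end{restatable}

\section{Learning the Policy and the Model}
\label{sec:two}
When both blocks are learned, abandoned options decay by two factors, $x_t$ in the policy and $y_t$ in the model. The best way to break a tie can now depend on $x_t/y_t$, and the algorithm itself drives this ratio.

\begin{restatable}{thr}{neverStops}
\label{thr:never}
For the greedy choice, and also for the persistent choice, there are a finite Conf-MDP with $\mu$ of full support and an initial pair from which SPMI never stops. Neither the policies nor the models converge, and $J^*-J_t=\Theta(1/t)$. The same holds with the supremum bound.
\end{restatable}

In both examples each block has exactly one suboptimal option, which leads to a trap. The policy takes its own with probability $x$ and the model with probability $y$. All other options are tied at the optimum, and only determine how much the process is exposed to each of the two mistakes. In the persistent example, $J^*-J$ is proportional to
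\[
\eta(x+y)+\varphi(p)(y-wx)+\varphi(\tilde p)(x-wy),
\]
where $p$ and $\tilde p$ describe how the policy and the model break their ties, $\varphi$ is decreasing, and $\eta$ and $w$ are constants.

When $x\gg y$, the policy heads for the target $x=p=0$, and persistence holds it on this course even after the target has ceased to be greedy. However, $\varphi$ is very steep near zero. Just before arrival, the opposite target $x=0$, $p=1$ offers the larger gain, and the policy turns back. It then enters a region where $\varphi$ is flat and its gain falls below that of the model. By this time $y\gg x$, and the model repeats the same excursion.

By Corollary~\ref{cor:one}, freezing either block at any moment would make the algorithm stop. The failure is thus due to the interaction of the two blocks.

\section{Multiscale Target Choice}
\label{sec:multi}
We now show that the decoupled bound supports fast and exact convergence, provided that the targets are chosen differently.

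\subsection{The Algorithm}
By \eqref{eq:step}, the safe step depends on $d$ only through the ratio $\Adv/\DE$. If a target moves probability only to options that are better by at least $\tau$, this ratio is at least $\tau/2$, however rarely the nodes are visited. We therefore handle one scale $\tau$ at a time. Let
\[
\zeta=\frac1{32H^2},\qquad \clip_\tau(g)=\sign(g)\min\big\{(|g|-\tau)^+,\tau\big\}.
\]
For a block and a scale $\tau$, the \emph{imitation target} is given at each node of the block by
\[
\overline\sigma(o|v)=\sigma(o|v)\Big[1+\zeta\sum_{o'}\sigma(o'|v)\clip_\tau\big(q(v,o)-q(v,o')\big)\Big].
\]
It is one slice of the proportional imitation rule of \citet{schlag1998}. The \emph{pruning target} considers, at each node, the options whose value is more than $\tau$ below the largest. It transfers probability $\zeta\tau$ from them to the greedy option, or all their probability if they have less. In both cases the target of the other block is its current value.

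Assume that the initial pair gives probability at least $e^{-\ell}$ to every option, with $\ell\ge1$. For the uniform initialization, $\ell$ is logarithmic in the number of options per node. Algorithm~\ref{alg:multi} gives the order of the targets.

\begin{algorithm}[t]
\caption{SPMI with the multiscale target choice}
\label{alg:multi}
\begin{algorithmic}
\FOR{sweep $t=1,2,\dots$ until SPMI stops}
\STATE $n_t=\lceil\log_2(2Ht^2)\rceil$,\quad $\mathcal T_t=\{H2^{-j}:1\le j\le n_t\}$,\quad $\epsilon_t=(128H^3\ell+28H^2n_t)/t$
\STATE for each block and each $\tau\in\mathcal T_t$, do one SPMI iteration with the imitation target
\STATE for each block and each $\tau\in\mathcal T_t$ with $\tau\ge\epsilon_t$, do one SPMI iteration with the pruning target
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{restatable}{thr}{multiscale}
\label{thr:multi}
For every $\mu$, all updates of Algorithm~\ref{alg:multi} are certified, and $V^*-V\le\epsilon_t$ at every node at the start of sweep $t$. The algorithm stops at a pair with $J=J^*$ after
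\[
O\Big(\frac{H^3\ell}{\kappa}\log^2\frac{2H^2\ell}{\kappa}\Big)
\]
iterations.
\end{restatable}

The algorithm does not need to know $\kappa$. Over a sweep, the slices add up to approximately one multiplicative weights update at each node. The proof bounds its regret as in \citet{cesabianchi2007}, and converts regret into values as in \citet{evendar2009} and \citet{agarwal2021}. The additional work is to control the change of the values between slices.

\subsection{Lower Bounds}
The next result applies to every sequence of certified updates, including one designed with full knowledge of the optimum.

\begin{restatable}{thr}{lowerBounds}
\label{thr:lower}
Let $\gamma\ge1/2$ and start from the uniform policy.
\begin{enumerate}
\item[(i)] For every $\kappa\in(0,H/2]$ there is an MDP with four states and gap $\kappa$ in which, for every $\mu$ of full support, reaching the optimum takes at least $H^3/(16\kappa)$ updates certified by the decoupled bound.
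\item[(ii)] There is an MDP with $\lfloor H\rfloor+2$ states, gap at least $H/4$ and $\mu$ of full support in which reaching the optimum takes at least $\frac14(4/3)^{\lfloor H\rfloor-1}$ updates certified by the supremum bound.
\end{enumerate}
Both MDPs have at most two actions per state.
\end{restatable}

Part (i) shows that Theorem~\ref{thr:multi} is tight up to logarithmic factors. The instance in part (ii) is a chain of the kind used to exhibit vanishing gradients \citep{kakade2002,agarwal2021}, and Algorithm~\ref{alg:multi} solves it in $O(H^2\log^2H)$ iterations. Averaging one factor of the penalization can therefore reduce the number of certified updates from exponential to polynomial.

\section{Discussion and Conclusions}
Finite termination of SPMI is a theorem when one block is learned and is false when both are, for either of the original target choices. With suitable targets, the worst-case number of certified updates needed to solve a Conf-MDP from the uniform initialization is $\widetilde\Theta(H^3/\kappa)$.

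\textbf{Is a positive threshold enough?} Stopping when the advantages fall below $\epsilon>0$ always ends the run, because the gains are summable. In our examples, however, reaching error $\epsilon$ takes $\Theta(1/\epsilon)$ iterations, and the policy and configuration returned keep changing substantially as $\epsilon\to0$.

\textbf{What about policy iteration?} With exact values, policy iteration on the nodes also solves these problems. Our results concern methods whose steps must be justified by an improvement bound, and Theorem~\ref{thr:lower} measures the cost of that requirement.

We have not treated estimated values, nor parametric model spaces, where nodes cannot be configured independently. It would be useful to know how much of Theorem~\ref{thr:multi} survives in those settings.

\appendix

\section{Proofs and Derivations}
\label{apx:proofs}

\finiteSwitch*
\begin{proof}
Let $\mathcal C(s)$ be the set of actions selected at $s$ infinitely often, and let $b(s)$ be its first element in the tie-breaking order. Choose $t_0$ such that only these actions are selected from $t_0$ on. The product $x_t=\prod_{t_0\le j<t}(1-\alpha_j)$ decreases to a limit $x_\infty$, and $\pi_t(a|s)=x_t\pi_{t_0}(a|s)$ for $a\notin\mathcal C(s)$.

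For $x\in[0,1]$, let the policy $\nu_x$ give probability $x\pi_{t_0}(a|s)$ to each $a\notin\mathcal C(s)$ and the remainder to $b(s)$. Define the reward
\[
h_x(s,a)=Q^{\nu_x}(s,a)-Q^{\nu_x}(s,b(s))\quad\text{for }a\in\mathcal C(s),\qquad h_x(s,a)=0\quad\text{otherwise}.
\]
A subscript on $V$ or $Q$ will indicate the reward used. Take $x=x_t$. The policies $\pi_t$ and $\nu_x$ agree outside $\mathcal C$, so \eqref{eq:pdl} gives $V^{\pi_t}-V^{\nu_x}=V^{\pi_t}_{h_x}$. Hence
\begin{equation}
\label{eq:shift}
Q^{\pi_t}(s,a)=Q^{\nu_{x}}(s,b(s))+Q^{\pi_t}_{h_{x}}(s,a)\qquad\text{for }a\in\mathcal C(s).
\end{equation}

The entries of $h_x$ are rational functions without poles in $[0,1]$. So either $h_{x_t}=0$ for all large $t$, or $h_{x_t}/\|h_{x_t}\|_\infty$ converges to some $h\ne0$. This is clear if $x_t$ is eventually constant. Otherwise $x_t>x_\infty$ for all $t$, and it follows from the first nonzero Taylor coefficient at $x_\infty$, if there is one. In the first case, \eqref{eq:shift} shows that all actions in $\mathcal C(s)$ are eventually tied. The selected one is then $b(s)$, and the theorem holds. We exclude the second case.

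In that case, by \eqref{eq:shift}, $\overline\pi_t$ maximizes $Q_h^{\pi_t}(s,\cdot)$ over $\mathcal C(s)$ up to an error $o(1)$. We claim that $W_t=V_h^{\pi_t}$ converges. If $\sum_t\alpha_t<\infty$, then $\pi_t$ converges and so does $W_t$. Suppose that $\sum_t\alpha_t=\infty$, so that $x_t\to0$. Let $T$ be the Bellman optimality operator for the reward $h$ and the action sets $\mathcal C(s)$, with fixed point $W^*$, and let $T^\pi$ be the Bellman operator of $\pi$ for $h$. As $\pi_t$ has mass at most $x_t$ outside $\mathcal C$, we have $W_t\le TW_t+o(1)$. It follows that $W_t\le W^*+o(1)$ and that
\[
u_t:=T^{\overline\pi_t}W_t-W_t=TW_t-W_t+o(1)\ge-o(1).
\]
Expanding the inverse as a series of nonnegative matrices gives
\[
W_{t+1}-W_t=\alpha_t(I-\gamma P^{\pi_{t+1}})^{-1}u_t\ge\alpha_t\big(TW_t-W_t-o(1)\big).
\]
Thus $e_t=\max_s(W^*-W_t)^+(s)$ satisfies $e_{t+1}\le(1-\alpha_t/H)e_t+\alpha_t\,o(1)$. Hence $e_t\to0$ and $W_t\to W^*$, which proves the claim.

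Let $\pi$ be a limit point of $\pi_t$. By the claim, $Q_h^{\pi_t}\to Q_h^\pi$ along the whole sequence. Every action of $\mathcal C(s)$ is selected infinitely often, so $Q^\pi_h(s,\cdot)$ is constant on $\mathcal C(s)$. Since $\pi$ and $\nu_{x_\infty}$ agree outside $\mathcal C$, \eqref{eq:pdl} yields $V_h^\pi=V_h^{\nu_{x_\infty}}$. The latter is zero, because $h$ vanishes on every action used by $\nu_{x_\infty}$. So $h=Q_h^\pi$ is constant on $\mathcal C(s)$, where it equals $h(s,b(s))=0$. This contradicts $h\neq0$.
\end{proof}

\oneBlock*
\begin{proof}
With $\pi$ fixed, choosing the model is an MDP whose states are the pairs $(s,a)$, whose actions at a free pair are the next states, and whose action values there are $U$. Theorem~\ref{thr:switch} thus applies to either block. Under the persistent choice, a target is greedy when it is adopted, and consecutive steps toward it compose into a single step. Infinitely many changes of target would therefore contradict Theorem~\ref{thr:switch} under this choice too.

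In the rest of the proof, optimality is relative to the fixed block. When the model is learned, pairs with $\pi(a|s)=0$ do not affect $J$ or $\Adv$. Call all other nodes of the learned block \emph{relevant}. At these nodes $d(v)$ is bounded away from zero. The algorithm therefore stops exactly when only optimal options are used at relevant nodes.

Suppose that it never stops. From some time $t_0$ on, the target is a constant $\overline\sigma$ and $\sigma_t=\overline\sigma+x_t(\sigma_{t_0}-\overline\sigma)$ with $x_t$ decreasing. The selected gain is at least the greedy gain, which is positive, so $x_t>0$. The gains are summable, so by \eqref{eq:step} the greedy advantage tends to zero. Hence the limit of $\sigma_t$ uses only optimal options at relevant nodes, and $q_t\to q^*$.

The pair $\sigma_{t_0}$ uses a suboptimal option at a relevant node. This forces $x_t\to0$, so the limit is $\overline\sigma$. Consequently
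\[
\Adv_t/x_t=\sum_vd_t(v)\big\langle\overline\sigma(\cdot|v)-\sigma_{t_0}(\cdot|v),q_t(v,\cdot)\big\rangle
\]
has a positive lower limit. Since $\DE\le\DI\le2x_t$, we get $\alpha^*\to\infty$ for either bound. A full step is eventually taken, contradicting $x_t>0$.
\end{proof}

\multiscale*
\begin{proof}
\emph{Every step is full.} The imitation target transfers probability $\zeta\sigma(o|v)\sigma(o'|v)\clip_\tau(q(v,o)-q(v,o'))$ from each option $o'$ to each better option $o$. So both kinds of target transfer at most $\zeta\tau$ at each node, always to options that are better by at least $\tau$. This gives $\Adv\ge\tau\DE/2$ and $\DI\le2\zeta\tau$. If $\DE>0$, then $\alpha^*\ge1/(4\zeta H^2)>1$. If $\DE=0$, the bound is identically zero. In both cases the full step is taken and is certified. By \eqref{eq:pdl}, no value $V(v)$ or $q(v,o)$ ever decreases.

\emph{Regret at one node.} The index $t$ denotes the start of sweep $t$. Let $e_t(v)=V^*(v)-V_t(v)$ and $Z_T=\max_v\sum_{t\le T}e_t(v)$. Assume by induction that pruning took no probability from an optimal option before sweep $T$.

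Fix a node $v$, which we drop from the notation, and an optimal option $o^*$. The error $e'_t=V^*-q_t(o^*)$ is a fixed nonnegative combination, of total weight at most one, of the errors $e_t$ at the nodes that follow $o^*$. Hence $\sum_{t\le T}e'_t\le Z_T$.

In sweep $t$, let $\sigma^\tau$ and $q^\tau$ be the quantities at $v$ just before its imitation step at scale $\tau$. With $g_o=q_t(o^*)-q_t(o)$, put
\begin{gather*}
r_\tau=\sum_o\sigma^\tau(o)\clip_\tau\big(q^\tau(o^*)-q^\tau(o)\big),\\
\overline r_\tau=\sum_o\sigma_t(o)\clip_\tau(g_o),\qquad
a_\tau=\sum_o\sigma_t(o)|\clip_\tau(g_o)|.
\end{gather*}
For $|g|\le H$ we have $\sum_{\tau\in\mathcal T_t}\clip_\tau(g)=\sign(g)(|g|-\min\mathcal T_t)^+$. Moreover $|g_o|\le e'_t+V^*-q_t(o)$. Therefore
\begin{equation}
\label{eq:slices}
\sum_\tau\overline r_\tau\ge q_t(o^*)-V_t-\frac1{2t^2},\qquad \sum_\tau a_\tau\le e_t+e'_t .
\end{equation}

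We next compare $r_\tau$ with $\overline r_\tau$. The scales sum to at most $H$. So, during the imitation steps of the sweep, each probability stays within a factor $1\pm2\zeta H$ of its value in $\sigma_t$. Any such step, in either block, from $(\sigma,q,V)$ to $(\sigma',q',V')$ thus satisfies
\[
V'-V\ge\langle\sigma',q'-q\rangle\ge\tfrac12\langle\sigma^\tau,q'-q\rangle .
\]
Summing gives $\langle\sigma^\tau,q^\tau-q_t\rangle\le2(V_{t+1}-V_t)$. Since $\clip_\tau$ is $1$-Lipschitz,
\[
|r_\tau-\overline r_\tau|\le2\zeta Ha_\tau+u_t,\qquad u_t:=q_{t+1}(o^*)-q_t(o^*)+2(V_{t+1}-V_t).
\]
In particular $|r_\tau|\le2a_\tau+u_t$. Also $u_t\ge0$ and $\sum_tu_t\le3H$. From $|r_\tau|\le H$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
\[
\zeta^{-1}\log(1+\zeta r_\tau)\ge r_\tau-\zeta H|r_\tau|\ge\overline r_\tau-4\zeta Ha_\tau-2u_t .
\]
The imitation step multiplies $\sigma(o^*)$ by $1+\zeta r_\tau$. By the induction hypothesis, the logarithms of these factors sum to at most $\ell$ over the first $T$ sweeps. With \eqref{eq:slices}, this gives
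\begin{equation}
\label{eq:regret}
\sum_{t\le T}\big(q_t(o^*)-V_t\big)\le\frac\ell\zeta+1+8\zeta HZ_T+6Hn_T .
\end{equation}

\emph{Values.} Apply \eqref{eq:pdl} with $\sigma=\sigma_t$ and a deterministic optimal $\sigma'$, and sum over $t\le T$. We find that $Z_T$ is at most $2H$ times the right side of \eqref{eq:regret}. As $16\zeta H^2=1/2$, it follows that $Z_T\le128H^3\ell+28H^2n_T=T\epsilon_T$. By monotonicity, $e_T\le\epsilon_T$ and $e'_T\le\epsilon_T$. From the start of sweep $T$ on, every optimal option thus has a value within $\epsilon_T$ of the largest. It is not pruned at a scale $\tau\ge\epsilon_T$, which completes the induction.

\emph{Termination.} Let $\Lambda=\log(2H^2\ell/\kappa)$. For all $t\ge T_0=O(H^3\ell\Lambda/\kappa)$ we have $\epsilon_t\le\kappa/4$. Then every optimal option is better than every suboptimal one by at least $3\kappa/4$, so no step transfers probability from the former to the latter. Since $\min\mathcal T_t\le\epsilon_t$ and $\kappa\le H$, some scale lies in $(\kappa/4,\kappa/2]$. Pruning at that scale removes at least $\zeta\kappa/4$ of the suboptimal probability at each node, or all of it. None is left after $\lceil128H^2/\kappa\rceil$ further sweeps, and the algorithm stops. Each sweep has at most $4n_t=O(\Lambda)$ iterations.

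The algorithm may also stop earlier. Optimal options always keep positive probability, so $d(v)>0$ at every node that an optimal $\sigma'$ reaches from $\mu$. When both greedy advantages vanish, no option has value above $V(v)$ at those nodes, and \eqref{eq:pdl} gives $J=J^*$.
\end{proof}

\lowerBounds*
\begin{proof}
(i) Take three absorbing states with one action each and rewards $0$, $1/2$ and $1$, so that $\Delta Q=H$. In a fourth state $s$ there are two actions. One stays in $s$ with reward $1/2+\kappa/H$. The other has reward $1/2$ and leads to the absorbing state with reward $1/2$. If $p$ is the probability of staying, the two action values differ by $g(p)=\kappa/(H(1-\gamma p))$, so the gap is $g(1)=\kappa$. Increasing $p$ by $\Delta>0$ has
\[
B=Hd(s)\big(g(p)\Delta-2\gamma H^2\Delta^2\big).
\]
For $p\le3/4$, certification therefore requires $\Delta\le4\kappa/H^3$. Passing from $1/2$ to above $3/4$ takes at least $H^3/(16\kappa)$ updates.

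(ii) Take a chain of $n=\lfloor H\rfloor$ states and two absorbing states, a goal and a trap. In state $i$, one action, used with probability $p_i$, advances along the chain and finally to the goal. The other leads to the trap. The reward is one at the goal and zero elsewhere. Then $\Delta Q=H$ and $\kappa=\gamma^nH\ge H/4$.

If $\mu$ is concentrated on the first state, $d(i)\le H^{-1}\prod_{j<i}p_j$, and the action values at $i$ differ by at most $H\prod_{j>i}p_j$. While all $p_j\le3/4$, every update thus has $\Adv\le n(3/4)^{n-1}\DI/2$. After mixing $\mu$ with a small enough multiple of the uniform distribution, we still have $\Adv\le n(3/4)^{n-1}\DI$. The supremum bound requires $\Adv\ge\gamma H^2\DI^2/2$. Since $n\le H\le\gamma H^2$, each $p_i$ changes by at most $\DI/2\le(3/4)^{n-1}$ per update, until one of them exceeds $3/4$.
\end{proof}

\section{Examples of Conf-MDPs on Which SPMI Never Stops}
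\label{apx:examples}
We prove Theorem~\ref{thr:never} with two instances of one construction.

\subsection{The construction}
A \emph{router} is a finite set of positions, with an initial distribution and a function $h$ from positions to $\{0,1\}$. A \emph{controlled} position has two options, $+$ and $-$, leading to distinct positions. Every other position has a prescribed distribution of the next position. Fix $\gamma\ge1/2$, $0<w<\eta\le1$ and $0<w'\le1$.

The Conf-MDP has two absorbing states, a goal and a trap, two \emph{leaves} $X$ and $Y$, and two copies of the router. The reward is zero at the trap and one elsewhere, so $\Delta Q=H$. The policy owns $X$ and the first copy, where options are actions with deterministic transitions. The model owns $Y$ and the second copy, where states have one action and options are allowed next states. The options of a leaf are the goal and the trap. We write $x$ and $y$ for the probabilities of the trap at $X$ and $Y$.

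In each copy, every position $z$ has a twin state. From a position, the process moves to the twin of the next position. From the twin of $z$, it moves to $z$ with probability $\gamma$ and exits otherwise. An exit leads to the owner's leaf with probability $(\eta-wh(z))/2$, to the other leaf with probability $w'h(z)/2$, and otherwise to the goal.

Let $\lambda=\gamma^3$, and let $z_0=z,z_1,z_2,\dots$ be the positions visited in the first copy when exits are ignored. A leaf with trap probability $x$ has value $H-\gamma Hx$. Summing over the time of exit gives
\[
H-V(z)=\frac{\lambda}{2(1-\lambda)}\big[\eta x+\varphi_z\,(w'y-wx)\big],\qquad
\varphi_z=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\mathbb E\,h(z_k).
\]
Call $(1-\lambda)h(z)+\lambda\varphi_{z}$ the \emph{exposure} of an option leading to $z$. The greedy policy picks the goal at $X$. At a controlled position, it picks the smaller exposure if $w'y>wx$ and the larger if $w'y<wx$. The same holds for the model with $x$ and $y$ exchanged.

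Let $\mu$ give weight $1/2$ to the initial distribution of each copy, and let $\varphi$ and $\tilde\varphi$ be the initial averages of $\varphi_z$ in the two copies. Then $J^*-J$ is a constant multiple of
\begin{equation}
\label{eq:loss}
E=\eta(x+y)+\varphi\,(w'y-wx)+\tilde\varphi\,(w'x-wy).
\end{equation}
To obtain full support, mix $\mu$ with the uniform distribution, with weight $\xi$. The greedy targets do not change. Formula \eqref{eq:loss} keeps its form, with $\eta$, $\varphi$ and $\tilde\varphi$ perturbed by $O(\xi)$, uniformly and together with their first derivatives. The distribution $d$ also changes by $O(\xi)$. All estimates of these quantities below have slack. We therefore compute with $\xi=0$, and choose $\xi>0$ after the other constants of the instance. The initial $x+y$ is chosen last.

Consider a deterministic target that picks the goal at its leaf. Its \emph{distance} $\rho$ is the largest probability, over the controlled positions of its block, of the option it does not pick. Its \emph{slope} $S$ is the derivative of $-E$ toward it, divided by $\rho$.

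\begin{lemma}
\label{lem:mover}
Fix $\rho_0,a>0$, and consider targets with $\rho\ge\rho_0$ and $a\le\DE/\rho\le16a$. If $x,y>0$ are small enough, the following hold.
\begin{enumerate}
\item[(i)] A target with slope $S>0$ has a larger gain than any target, of either block, with slope at most $S/6$.
\item[(ii)] If both selected targets are of this kind, SPMI moves only one block, whose gain is largest. The step size is $\Theta(S)$ and at most $1/100$.
\end{enumerate}
Both statements also hold for the supremum bound.
\end{lemma}
\begin{proof}
For $x,y\le\rho_0$ we have $\DI=2\rho$. Also $\Adv$ is a constant multiple of $\rho S=O(x+y)$, with the same constant for both blocks. By \eqref{eq:step}, if $S>0$ then $\alpha^*=\Theta(S)$ is small and $G$ is proportional to $S^2/(\gamma_b\DE/\rho)$. The denominator varies by a factor of at most $32<6^2$, which gives (i).

The penalization in \eqref{eq:bound} is an indefinite quadratic form in $(\alpha,\beta)$, because
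\[
(\DE^\pi\DI^P+\DE^P\DI^\pi)^2>4\gamma\DE^\pi\DI^\pi\DE^P\DI^P .
\]
So $B$ has no interior maximum, as observed by \citet{metelli2018}. On the edges $\alpha=1$ and $\beta=1$ we have $B<0$ for small $x+y$. This gives (ii). The same argument applies with $\DI$ in place of $\DE$.
\end{proof}

For each example we describe a cycle of phases with three properties. The hypotheses of Lemma~\ref{lem:mover} hold throughout. The ratio $x/y$ stays between two positive constants. Within a phase, $x+y$ changes by a bounded factor.

These properties give the rate in Theorem~\ref{thr:never}. No step is full, so $x,y>0$ forever and the algorithm never stops. We have $E=\Theta(x+y)$, all slopes are $O(E)$, and the greedy policy has slope at least $(\eta-w)x=\Omega(E)$. Hence each iteration has gain $\Theta(E^2)$ and step size $\Theta(E)$. The decrease of $E$ is $\Omega(E^2)$ by the bound and $O(E^2)$ by \eqref{eq:loss}. Thus $E_t=\Theta(1/t)$, and in particular every phase ends.

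\subsection{An example for the greedy choice}
Let $\gamma=1/2$, $K=100$, $\theta=K^{-3}$, $\eta=1$, $w=K^{-6}$ and $w'=Kw$. The positions are $1$, $2$, $1'$, $\bullet$ and $\circ$. Only $\bullet$ has $h=1$, and the initial distribution is uniform on $\{1,2\}$.
\begin{itemize}
\item At $1$, option $+$ leads to $\circ$ and option $-$ to $\bullet$. Ties go to $-$.
\item At $2$, option $+$ leads to $1$ and option $-$ to $1'$. Ties go to $+$.
\item Position $1'$ leads to $\bullet$ with probability $\theta$ and to $\circ$ otherwise. Both $\bullet$ and $\circ$ lead to $\circ$.
\end{itemize}
In each copy $d(1),d(2)\in[\frac1{4H},\frac1{2H}]$, and a leaf has $d\le1/H$. So $\DE/\rho$ varies by a factor of at most $7$.

Let $r$ and $s$ be the policy's probabilities of $-$ at positions $1$ and $2$. Its greedy target picks $+$ at $1$ exactly when $Ky>x$, and $+$ at $2$ exactly when $(r-\theta)(Ky-x)\le0$. Directional derivatives of $\varphi$ are at most $2$ in absolute value. So, while $K^{-3}\le x/y\le K^3$, \eqref{eq:loss} shows that the greedy slope lies between $x/(2\rho)$ and $2x/\rho$. The symmetric statement holds for the model.

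Call a block \emph{parked} if its probabilities satisfy $r\le\theta$ and $s\ge1/2$. The greedy target of a parked block picks either $-$ at $1$ or $+$ at $2$, so it has $\rho\ge1/2$. A parked model therefore has slope at most $4y$. By Lemma~\ref{lem:mover}, the policy then moves whenever its target has $x/\rho\ge48y$.

Start with both blocks parked and $2K\le x/y\le K^3$.

\emph{Phase 1: while $x\ge Ky$.} The policy moves, since $x/\rho\ge Ky$. Its target picks $-$ at $1$, so $1-r$ shrinks in proportion to $x$. In particular $\rho\ge1-r\ge K^{-2}/2$. The phase ends at a value $x_1\in[Ky/2,Ky)$. Since $x$ has at least halved, $r\ge1/2$ at that time.

\emph{Phase 2: while $r>\theta$.} The target picks $+$ at $1$ and $-$ at $2$. So $r$, $1-s$ and $x$ shrink by a common factor, and $\theta<\rho\le x/x_1$. Hence $x/\rho\ge x_1\ge50y$, and the policy keeps moving. When the phase ends, the common factor lies in $[\theta/2,2\theta]$. The policy is then parked, and $K^2/2\le y/x\le4K^2$.

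This is the starting condition with the blocks exchanged. The cycle repeats forever, with $\rho\ge\theta$ throughout. In each block, $r$ is infinitely often at most $\theta$ and infinitely often at least $1/2$. \qed

\subsection{An example for the persistent choice}
Let $M=300$, $\eta=(3/4)^M$ and $w'=1$. We choose a small constant $\delta\le1/25$ and then a large constant $L$. Let $w=1/L$ and $N=L^{12}$, and define $\gamma$ by $\lambda/(1-\lambda)=N$. In this subsection, implied constants do not depend on $L$, and $o(1)$ refers to $L\to\infty$.

The positions are $0,1,\dots,M$, $*$ and $\dagger$. We set $h=1$ exactly at $M$ and $*$, and take the initial distribution uniform on $\{0,*\}$.
\begin{itemize}
\item At $j\in\{0,\dots,M\}$, option $+$ leads to $0$ and option $-$ to $\min\{j+1,M\}$.
\item At $*$, option $+$ leads to $\dagger$ and option $-$ to $*$. Position $\dagger$ leads to itself.
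\end{itemize}
All ties go to $+$.

Suppose that the policy uses $+$ with the same probability $p\in(0,1)$ at all its controlled positions, and the model with probability $\tilde p$. Then $+$ has strictly smaller exposure at every controlled position. This is clear at $*$. At $j$, it follows by driving the two resulting chains with the same sequence of options. The greedy target of the policy is thus $+$ everywhere if $y\ge wx$, and $-$ everywhere otherwise, and symmetrically for the model. Only these two targets ever occur, and the form of the pair is preserved.

The positions $0,\dots,M$ of each copy have total weight $\sum d=\frac{1-\gamma}{4(1-\lambda)}\ge\frac1{12}$. So $\DE/\rho\in[1/6,2]$, as Lemma~\ref{lem:mover} requires. A direct computation gives
\[
\varphi(p)=\frac{\lambda^{M-1}(1-p)^M}{2}+\frac{1-p}{2(1+Np)},\qquad
g(p):=-\varphi'(p)=\frac{M\lambda^{M-1}(1-p)^{M-1}}2+\frac{1+N}{2(1+Np)^2}.
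\]
For large $L$ and $L^{-9}\le p\le1/2$, we have
\begin{align}
g(p)&=\Theta\big(1+1/(Np^2)\big),\label{eq:g1}\\
g(p)&>40\,(\eta+\varphi(p))&&\text{if }p\le1/4,\label{eq:g2}\\
g(p)&<\eta/10&&\text{if }p\ge2/5.\label{eq:g3}
\end{align}
Indeed, \eqref{eq:g1} follows from $Np\ge L^3$. For \eqref{eq:g2}, use $g\ge\frac M3(1-p)^M$ and $\eta+\varphi\le2(1-p)^M$. For \eqref{eq:g3}, use $g/\eta\le M(4/5)^M+o(1)$.

Let $c=\eta+\varphi(\tilde p)-w\varphi(p)$, which lies in $[\eta/2,2]$. By \eqref{eq:loss}, the two targets of the policy have slopes
\begin{equation}
\label{eq:slopes}
S_-=\frac{cx}{p}-g(p)(y-wx),\qquad S_+=\frac{cx}{1-p}+g(p)(y-wx).
\end{equation}
The slopes of the model are symmetric. We also use the following observation: if $p<1/2$ and $-$ is greedy, then $-$ has the larger gain and is selected. This holds because it has the larger advantage and the smaller dissimilarities.

Start from a pair with
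\begin{equation}
\label{eq:start}
\delta/2\le p\le\delta,\qquad 1/4\le\tilde p\le0.45,\qquad L^3y\le m:=x/p\le L^5y .
\end{equation}
Here $wx>y$, so the policy selects $-$.

\emph{Phase 1: until the policy first selects $+$.} In this phase $-$ has at least the gain of $+$, either by the observation or because the two were compared. By \eqref{eq:slopes}, $S_-+S_+\ge cm$, so one of the slopes is at least $\eta m/4$. The slopes of the model are at most $C(x+y)\le C(\delta+L^{-3})m$, where $C$ depends only on $M$. For small $\delta$ and large $L$, this is below $\eta m/24$. So only the policy moves, $p$ decreases, and $m$, $y$ and $\tilde p$ stay constant.

We now locate the end of the phase. Put $f=g(p)(y-wx)$ and
\[
\overline p=\sqrt{y/(Nm)}\in[L^{-8.5},L^{-7.5}].
\]
If $f\le cm/10$, then $S_-\ge0.9\,cm\ge6S_+$, and $-$ is kept. A switch thus requires $g(p)>cm/(10y)$, which by \eqref{eq:g1} means $p=O(\overline p)$. Conversely, suppose that $p$ is a small enough constant multiple of $\overline p$. Then $x=mp\le y$, so $+$ is greedy, and \eqref{eq:g1} gives $f\ge cm$. Hence $S_-\le0<S_+$, and $+$ is selected. Since steps are at most $1/100$, the switch occurs at some $p=\Theta(\overline p)$, which exceeds $L^{-9}$. At that moment $y/x=\Theta(\sqrt{Ny/m})$, so
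\begin{equation}
\label{eq:ratio}
\Omega(L^{3.5})\le y/x\le O(L^{4.5}).
\end{equation}

\emph{Phase 2: from the switch until $\tilde p\le\delta$.} We show by induction that the policy selects $+$, the model selects $-$, and $p\le0.45$. As long as this holds, $x$ is proportional to $1-p$ and $y$ is proportional to $\tilde p\ge\delta/2$. So \eqref{eq:ratio} remains valid, with constants depending on $\delta$. Then $y>wx$, and $+$ is both the greedy and the previous target of the policy. Also $x<wy$, so the model selects $-$ by the observation. By \eqref{eq:slopes}, the slopes of the two selected targets are
\[
S^\pi=(1+o(1))\,g(p)\,y,\qquad S^P=(1+o(1))\,\frac{\eta+\varphi(p)}{\tilde p}\,y .
\]
If $p\le1/4\le\tilde p$, then \eqref{eq:g2} gives $S^\pi\ge6S^P$. So the model does not move before $p$ exceeds $1/4$. If $p\ge2/5$, then \eqref{eq:g3} gives $S^P\ge6S^\pi$, and the policy does not move. Hence $p\le0.41$ throughout, which completes the induction.

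When Phase 2 ends, $\delta/2\le\tilde p\le\delta$ and $1/4\le p\le0.45$. For large $L$, \eqref{eq:ratio} also gives $L^3x\le y/\tilde p\le L^5x$. This is \eqref{eq:start} with the blocks exchanged. The cycle repeats forever, with $\rho\ge L^{-9}$ and $L^{-5}\le x/y\le L^5$ throughout. Each of $p$ and $\tilde p$ is infinitely often at most $\delta$ and infinitely often at least $1/4$. This completes the proof of Theorem~\ref{thr:never}. \qed

\end{document}
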